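# How Many Dimensions Do Multiple Centers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Classification Rule (GCR) of Yan et al. favors minor classes by giving them more centers. Its analysis rests on a counting law: competing classes win a Gaussian hard-to-predict feature in proportion to their numbers of centers. The law is derived for $F$ orthonormal centers, which occupy $F$ dimensions. We ask how many dimensions are needed for it to hold approximately, however the centers are allocated to classes. Near-orthogonality suggests $\log F$, but no configuration achieves this. For a small constant absolute error the answer is $\Theta(\log^2F)$, and it is $\Theta(\varepsilon^{-1}\log^2F)$ for errors $\varepsilon$ down to $1/\log F$. For relative error $\varepsilon$ the answer is $\varepsilon^{-2}\log^3F$, up to a factor $\log(\varepsilon^{-1}\log F)$. The latter result follows from a characterization, up to absolute constants, of all configurations with small relative error. Our main tools are a sampling inequality for the lower bounds and a Gaussian comparison theorem that depends on averages of the correlations.

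## 1 Introduction

Neural Collapse (NC) is the convergence of last-layer features and classifiers to a symmetric configuration late in training [1]. Class imbalance distorts this configuration [2], which has motivated fixing the classifier in advance [3].

Yan et al. [4] let the fixed classifier favor the minor classes. They distribute $F$ directions, called centers, among $K$ classes and assign a feature to the class of its best center. With orthonormal centers, a class with $f_k$ centers beats a class with $f_{k'}$ centers on Gaussian noise with probability $f_k/(f_k+f_{k'})$. We call this the **counting law**. Its price is a feature dimension $d\ge F$. The ImageNet experiments in [4] widen the features for this reason, and the authors list the widening as a possible cause of weaker performance.

The obvious remedy is to use nearly orthogonal centers, which exist in dimension $O(\log F)$ [5]. The counting law, however, concerns maxima of many scores, and maxima amplify small correlations. Classical Gaussian comparison asks for correlations that are small compared with $1/\log F$ [6], which random vectors reach in dimension about $\log^3F$. Neither observation says what is necessary.

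In this paper, we determine the dimension required by the counting law. Our contributions are as follows.

1. For a small constant **absolute error**, $\Theta(\log^2F)$ dimensions are necessary and sufficient (Theorem 3.3). The lower bound holds for arbitrary centers. The upper bound uses a comparison theorem that remains effective when the largest correlation far exceeds $1/\log F$ (Theorem 3.4).

2. A small **relative error** is equivalent, up to absolute constants, to an explicit condition on the distances between centers (Theorem 3.6). For a small constant relative error, the dimension is therefore $\log^3F$ up to a factor $\log\log F$ (Corollary 3.7).

3. The order $\log^2K$ persists when the allocation is **fixed in advance**, provided the classes are separated and have boundedly many centers on average (Theorem 3.10).

## 2 Preliminaries

We write $c,C$ for positive absolute constants that may change from line to line, and $\varepsilon_0$ for a sufficiently small absolute constant. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $Z$ denotes a standard normal variable independent of everything else, and $\operatorname{avg}$ denotes a uniform average.

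### 2.1 GCR and the Counting Law

A **frame** is a list $\mathbf W=(w_1,\dots,w_F)$ of $F\ge3$ distinct vectors in $\mathbb R^d$. A hard-to-predict feature is isotropic Gaussian noise around a point where all scores tie. The decision then depends only on

$$X_i=\langle w_i,g\rangle,\qquad g\sim\mathcal N(0,I_d).$$

Translating or rescaling the whole frame changes no decision. In particular, after a translation the noise is centered at the mean of the centers, as in [4].

Put $M_A=\max_{i\in A}X_i$, $p_i(S)=\mathbb P\{X_i=M_S\}$ for $i\in S$, and $D_{ij}=\|w_i-w_j\|^2$. The counting law states that

$$\mathbb P\{M_A>M_B\}=\frac{|A|}{|A|+|B|}\tag{1}$$

for disjoint nonempty $A,B\subset[F]$. For orthonormal centers it gives both the one-versus-all formula and the pairwise formula [4, (12) and (14)].

### 2.2 Known Results

In (F1)–(F3), $Y_1,\dots,Y_k$ are jointly Gaussian standard normal variables with correlations $c_{jl}$.

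**(F1) Slepian [7] and Plackett [8].** The probability $\mathbb P\{\max Y_j\le0\}$ is nondecreasing in the correlations. At a nonsingular correlation matrix, its derivative in $c_{jl}$ is

$$\frac{\mathbb P\{\max_hY_h\le0\mid Y_j=Y_l=0\}}{2\pi\sqrt{1-c_{jl}^2}}.$$

**(F2) Normal comparison [6, 9].** If all $|c_{jl}|\le1/2$, then

$$\big|\mathbb P\{\max Y_j\le u\}-\Phi(u)^k\big|\le C\sum_{j<l}|c_{jl}|e^{-u^2/(1+|c_{jl}|)}.$$

**(F3) Ehrhard [10].** The function $u\mapsto\Phi^{-1}(\mathbb P\{\max Y_j\le u\})$ is concave.

**(F4) Isoperimetry and Sudakov's inequality [11].** The $s$-neighborhood of a set of Gaussian measure $\Phi(-a)$ has measure at least $\Phi(s-a)$. If $x_1,\dots,x_k$ have pairwise distances at least $1/2$, then $\mathbb E\max\langle x_j,g\rangle\ge c\sqrt{\log k}$.

**(F5) Random Gram matrices [11, Theorem 4.6.1 and its proof].** The Gram matrix $G$ of $m$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$ satisfies $\|G-I\|\le C(\delta+\delta^2)$ with probability at least $1-2e^{-t^2}$, where $\delta=(\sqrt m+t)/\sqrt d$.

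**(F6) Kővári–Sós–Turán [12].** An $m$-vertex graph containing no complete bipartite graph $K_{q,q}$ has at most $C(m^{2-1/q}+qm)$ edges.

**(F7) Nearly orthogonal vectors [5, 13].** Let $d_\perp(N,\delta)$ be the least dimension containing $N$ unit vectors with pairwise inner products in $[-\delta,\delta]$. For $N^{-1/2}\le\delta<1/4$,

$$\frac{c\log N}{\delta^2\log(1/\delta)}\le d_\perp(N,\delta)\le\frac{C\log N}{\delta^2}.$$

## 3 Main Results

We first show that the exact law leaves almost no room for compression. We then treat two notions of approximation and the case of a fixed allocation. The theorems and the corollary are proved in Appendix B.

### 3.1 The Exact Law: An Example with Three Centers

The vertices of a regular $F$-gon each win with probability $1/F$ when all of them compete. Among three consecutive vertices, however, the middle one still wins with probability $1/F$, rather than $1/3$. In general,

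$$p_i(\{i,j,l\})=\frac{\pi-\angle w_jw_iw_l}{2\pi}.$$

If these probabilities are within $\varepsilon$ of $1/3$, every angle is within $2\pi\varepsilon$ of $\pi/3$. By the law of sines, adjacent edges have length ratio $1+O(\varepsilon)$. Any two disjoint edges are adjacent to a common edge. Since a regular simplex satisfies (1) by symmetry, we obtain the following.

**Proposition 3.1.** *If $|p_i(S)-1/3|\le\varepsilon\le\varepsilon_0$ for all $i\in S$ with $|S|=3$, then after rescaling $D_{ij}=1+O(\varepsilon)$ for all $i\ne j$. The law (1) holds exactly if and only if the centers form a regular simplex, which requires $d\ge F-1$.*

### 3.2 The Errors of a Frame

**Definition 3.2.** The **absolute error** $\operatorname{abs}(\mathbf W)$ is the largest absolute difference between the two sides of (1). The **relative error** $\operatorname{rel}(\mathbf W)$ is the largest deviation from $1$ of the left side divided by the right side. Equivalently,

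$$\operatorname{abs}(\mathbf W)=\max_S\frac12\sum_{i\in S}\Big|p_i(S)-\frac1{|S|}\Big|,\qquad \operatorname{rel}(\mathbf W)=\max_{S,\ i\in S}\big||S|\,p_i(S)-1\big|.$$

Let $d_{\rm abs}(F,\varepsilon)$ and $d_{\rm rel}(F,\varepsilon)$ be the least dimensions in which a frame of $F$ centers has the respective error at most $\varepsilon$.

For every allocation, absolute error $\varepsilon$ preserves the hard-to-predict accuracy computed in [4, (12)] to within $\varepsilon$. Relative error is stronger: it also protects each class's share, however small.

### 3.3 The Dimension for Absolute Error

**Theorem 3.3.** *For $F^{-1/8}\le\varepsilon\le\varepsilon_0$,*

$$c\Big(\frac{\log^2F}{\varepsilon}+\frac{\log F}{\varepsilon^2\log(1/\varepsilon)}\Big)\le d_{\rm abs}(F,\varepsilon)\le C\Big(\frac{\log^2F}{\varepsilon}+\frac{\log F}{\varepsilon^2}\Big).$$

*In particular, $d_{\rm abs}(F,\varepsilon)=\Theta(\varepsilon^{-1}\log^2F)$ when $1/\log F\le\varepsilon\le\varepsilon_0$. Independent uniform centers in $\{\pm d^{-1/2}\}^d$ attain the upper bound with probability at least $1-C/F$.*

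The lower bound has a simple source. In any nearly equilateral frame, polynomially many centers lean toward a common direction by about $\sqrt{\log F/d}$. Their scores share a fluctuation of that size, while the top scores should be about $1/\sqrt{\log F}$ apart. The error turns out to be at least of the order of the squared ratio, $\log^2F/d$.

The upper bound follows from the next theorem, which allows singular covariance matrices.

**Theorem 3.4.** *Let $X_1,\dots,X_m$, $m\ge2$, be jointly Gaussian standard normal variables with correlations $|\rho_{ij}|\le\varepsilon_0$. Put $R_i=\sum_{j\ne i}\rho_{ij}$, and let $\kappa>0$ satisfy $\operatorname{avg}_{i\ne j}e^{|\rho_{ij}|/\kappa}\le2$. Then*

$$\sum_{i=1}^m\Big|\mathbb P\{X_i=\max_jX_j\}-\frac1m\Big|\le C\,\frac{\log m}{m^2}\sum_{i=1}^m|R_i|+C(\kappa\log m)^2.$$

*Remark 3.5.* Averaging is essential here. By (F7), any $F$ unit vectors in dimension $O(\log^2F)$ have $\max|\rho_{ij}|\log F\to\infty$. A comparison that needs this product to be small cannot give Theorem 3.3.

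### 3.4 The Frames with Small Relative Error

For $y\in\mathbb R^F$, define the norm

$$\|y\|_*=\max_{\emptyset\ne S\subset[F]}\log(1+|S|)\operatorname{avg}_{j\in S}|y_j|.$$

If $y_k^*$ is the $k$-th largest of the $|y_j|$, then

$$\max_ky_k^*\log(1+k)\le\|y\|_*\le C\max_ky_k^*\log(1+k),\tag{2}$$

because $\sum_{l\le k}1/\log(1+l)\le Ck/\log(1+k)$. Put $\Delta_{ij}=\lambda D_{ij}-1$ for $i\ne j$ and $\Delta_{ii}=0$, and define

$$\beta(\mathbf W)=\min_{\lambda\ge0}\max_i\|(\Delta_{ij})_j\|_*.$$

**Theorem 3.6.** *Let $0<\varepsilon\le\varepsilon_0$. For every frame, in every dimension:*

*(a) if $\beta(\mathbf W)\le\varepsilon$, then $\operatorname{rel}(\mathbf W)\le C\varepsilon$;*

*(b) if $\operatorname{rel}(\mathbf W)\le\varepsilon$, then $\beta(\mathbf W)\le C\varepsilon$.*

Thus the relative error is $O(\varepsilon)$ exactly when, from each center, the $k$-th most distorted distance has distortion $O(\varepsilon/\log(1+k))$.

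**Corollary 3.7.** *For $F^{-1/8}\le\varepsilon\le\varepsilon_0$,*

$$d_\perp\Big(\lceil\sqrt F/2\rceil,\frac{C\varepsilon}{\log F}\Big)-1\le d_{\rm rel}(F,\varepsilon)\le d_\perp\Big(F,\frac{c\varepsilon}{\log F}\Big).\tag{3}$$

*Consequently,*

$$\frac{c\log^3F}{\varepsilon^2\log(\varepsilon^{-1}\log F)}\le d_{\rm rel}(F,\varepsilon)\le\frac{C\log^3F}{\varepsilon^2}.$$

*Remark 3.8.* We do not close the remaining logarithmic gap. By (3), it is the gap in (F7) at $\delta\asymp\varepsilon/\log F$.

*Remark 3.9.* The unit-norm multi-center frame of [4, Definition 3.2] has inner products $\sin^2\theta$ within classes and $0$ between classes. Hence $\beta\le\sin^2\theta\,\log\max_kf_k$. When this quantity is small, Theorem 3.6(a) quantifies the almost-orthogonality argument of [4, Remark 3.9].

### 3.5 The Dimension for a Fixed Allocation

So far one frame has served every allocation. One may instead design the frame for given class sizes and require (1) only for whole classes.

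**Theorem 3.10.** *Let $K$ classes have $f_1,\dots,f_K\ge1$ unit centers, with average number $f\le c\log K$. Assume that centers of different classes have inner products at most $1/2$. Let $K^{-1/8}\le\varepsilon\le\varepsilon_0$, and suppose that (1) holds to within $\varepsilon$ whenever $A$ and $B$ are unions of classes. Then*

$$d\ge\frac{c\log^2K}{f\sqrt\varepsilon}.$$

For fixed $f$ and $\varepsilon$, the random frame of Theorem 3.3 meets these assumptions in dimension $O(\log^2K)$. The dependence on $K$ is therefore sharp.

## 4 Conclusion

The exact counting law needs $F-1$ dimensions. A small constant absolute error reduces this to order $\log^2F$, and a small constant relative error reduces it to about $\log^3F$. The linear width used to justify GCR is therefore unnecessary for an approximate law, but the logarithmic width that suffices for near-orthogonality is too small.

# APPENDIX

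## A Related Work

**Dimension reduction.** The dimension needed to preserve distances or inner products is studied in [5, 13, 14, 15]. At constant error these results are of order $\log F$. Alon's bound [13] supplies the second term of our lower bound in Theorem 3.3 and the last step of Corollary 3.7. The $\log^2F$ lower bound does not use it.

**Gaussian maxima.** The index $\beta$ is a finite, nonstationary analogue of Berman's sufficient condition $\rho_k\log k\to0$ for a Gumbel limit [6]. The comparisons in [16, 17] concern the value of the maximum. Belloni, Fang and Shen [18] study its location through anti-concentration of $M_A-M_B$, also for singular covariances, and obtain Gaussian and bootstrap approximations. Theorem 3.4 compares only with independent coordinates, but uses averaged correlations and keeps the cancellation in the row sums. The use of Ehrhard's inequality for lower tails follows Paouris and Valettas [19].

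**Random rankings.** The law (1) is Luce's choice rule with equal weights [20]. Relative error is the error in approximate min-wise independence [21], applied here to rankings by a Gaussian projection. Chang, Narita and Saito [22] show that random-coefficient models approximate *all* random utility models arbitrarily well exactly when the characteristic vectors are affinely independent. We consider one target and Gaussian coefficients, and obtain quantitative dimension bounds. Expanding a square to turn a few correct averages into concentration, as in Lemma B.1, is a standard idea from quasirandomness [23].

## B Proofs of the Theorems and the Corollary

Hypotheses such as $F^{-1/8}\le\varepsilon\le\varepsilon_0$ force the number of centers or classes to be large. We use this without further comment.

### B.1 A Sampling Inequality

Let $Y_1,\dots,Y_n$ be almost surely distinct scores whose ranking depends only on $\hat g=g/\|g\|$. Put $m=n^{1/10}$. Independently of $g$, draw a sample $T$ consisting of a Poisson$(m)$ number of independent uniform indices. Let $J$ be the index in $T$ with the highest score, or a uniform index if $T$ is empty. Let $I$ be a uniform index independent of $g$. Note that $(J,\hat g)$ is independent of $\|g\|$.

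**Lemma B.1.** *Suppose that the scores $Y_j$ satisfy (1) to within $\varepsilon$, where $n^{-1/4}\le\varepsilon\le\varepsilon_0$. Let $v\sim\mathcal N(0,I_d)$ be independent of everything above, and let $\mathcal E_1,\dots,\mathcal E_n$ be events determined by $v$, each of probability $n^{-1/4}$. For measurable $\psi:\mathbb R\to[-1,1]$, put $\Psi_j=\mathbb E_v[\psi(\langle v,\hat g\rangle)\mid\mathcal E_j]$. Then*

$$\mathbb E\Psi_J-\mathbb E\Psi_I\le C\sqrt\varepsilon.$$

*Proof.* Given $g$, divide $[0,m]$ into $n$ equal intervals $\Lambda_j$, arranged from left to right by decreasing score. A unit-rate Poisson process on $[0,m]$ generates $T$, so

$$\omega_j:=n\,\mathbb P\{J=j\mid g\}=n\int_{\Lambda_j}e^{-u}du+e^{-m}.$$

Fix $A\subset[n]$ with $|A|\ge\sqrt n$. For $u\le m$, let $V(u)$ be $n/|A|$ times the length of $[0,u]\cap\bigcup_{j\in A}\Lambda_j$. Then $V(m)=m$, and we put $V(u)=u$ for $u>m$. Integration by parts gives

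$$1-\operatorname{avg}_{j\in A}\omega_j=\int_0^\infty(u-V(u))e^{-u}du.\tag{4}$$

Let $a\in\{1/4,1/2\}$ and $b=1-a$. Independently of $g$ and of each other, draw Poisson samples $A'$ from $A$ and $B'$ from $[n]$, with mean sizes $am$ and $bm$. Given $g$, they are generated by Poisson processes on $[0,m]$ with intensities $a\,dV$ and $b\,du$. The leftmost point belongs to $B'$ with probability $\int_0^mbe^{-aV(u)-bu}du$.

The combined sample is empty or repeats an index with probability at most $e^{-m}+m^2/\sqrt n=O(\varepsilon)$. Otherwise, given the samples, $B'$ wins with probability within $\varepsilon$ of $|B'|/(|A'|+|B'|)$. Given a nonempty combined sample, this fraction has mean $b$. Hence

$$\mathbb E\int_0^\infty e^{-aV(u)-(1-a)u}du=1+O(\varepsilon).$$

Using both values of $a$ and expanding the square, we get

$$\mathbb E\int_0^\infty\big(e^{-V(u)/4}-e^{-u/4}\big)^2e^{-u/2}du=O(\varepsilon).$$

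Since $(u-V)_+e^{-u/4}\le4|e^{-V/4}-e^{-u/4}|$, equation (4) and the Cauchy–Schwarz inequality give $\mathbb E(1-\operatorname{avg}_A\omega_j)_+\le C\sqrt\varepsilon$.

Consequently, for every $A\subset[n]$ and every function $h(g)\in[0,2]$,

$$\sum_{j\in A}\mathbb E[(1-\omega_j)h]\le C\sqrt\varepsilon\,|A|+2\sqrt n,$$

where the last term covers the case $|A|<\sqrt n$. For fixed $v$, apply this to $A=\{j:\mathcal E_j\text{ occurs}\}$ and $h=1-\psi(\langle v,\hat g\rangle)$. Average over $v$ and divide by $\mathbb E|A|=n^{3/4}$. The left side becomes

$$\operatorname{avg}_j\mathbb E[(1-\omega_j)(1-\Psi_j)]=\mathbb E\Psi_J-\mathbb E\Psi_I,$$

and the right side becomes $C\sqrt\varepsilon+2n^{-1/4}$. ∎

### B.2 The Lower Bounds for Absolute Error

We use the following standard observation.

**Lemma B.2.** *If $N$ points in $\mathbb R^d$ have squared distances within $\delta\le c$ of $1$, then $d+1\ge d_\perp(N,C\delta)$.*

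*Proof.* Let $H=I-\mathbf 1\mathbf 1^\top/N$, and let $D$ be the matrix of squared distances. The centered points have Gram matrix $-HDH/2$, which is entrywise $H/2+O(\delta)$. Append the coordinate $(2N)^{-1/2}$ to every centered point and normalize. ∎

*Proof of the lower bound in Theorem 3.3.* The second term follows from Proposition 3.1, Lemma B.2 and (F7).

For the first term, rescale as in Proposition 3.1 and translate so that $w_F=0$. Put $n=F-1$ and $L=\log n$. For $j\le n$, put $u_j=w_j/\|w_j\|$ and $a_j=\langle u_j,\hat g\rangle$. We apply Lemma B.1 with $Y_j=X_j$, $\psi=\sin$ and $\mathcal E_j=\{\langle u_j,v\rangle\ge s\}$, where $\Phi(-s)=n^{-1/4}$.

Given $\mathcal E_j$, the variable $\xi=\langle u_j,v\rangle$ has $\mathbb E\xi\ge c\sqrt L$ and $\mathbb E|\xi|^3\le CL^{3/2}$. Moreover, $\langle v,\hat g\rangle$ is distributed as $a_j\xi+\sqrt{1-a_j^2}\,Z$. Thus

$$\Psi_j=e^{-(1-a_j^2)/2}\,\mathbb E_\xi\sin(a_j\xi)=e^{-1/2}a_j\mathbb E\xi+O(|a_j|^3L^{3/2}).$$

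By symmetry, $\mathbb E\Psi_I=0$.

With probability at least $1/2$, the sample $T$ has at least $m/2$ distinct indices, and $\mathbb E[X_J\mid T]\ge0$ always. Sudakov's inequality therefore gives $\mathbb EX_J\ge c\sqrt L$. Since $\|w_j\|=1+O(\varepsilon)$,

$$\mathbb E\langle u_J,g\rangle\ge\mathbb EX_J-C\varepsilon\,\mathbb E\max_j|\langle u_j,g\rangle|\ge c\sqrt L.$$

Also $\mathbb E\max_j|\langle u_j,g\rangle|^3\le CL^{3/2}$. Because $a_J$ is independent of $\|g\|$,

$$\mathbb Ea_J\ge c\sqrt{L/d},\qquad\mathbb E|a_J|^3\le C(L/d)^{3/2}.$$

With $\eta=L/\sqrt d$, Lemma B.1 yields

$$c\eta-C\eta^3\le C\sqrt\varepsilon.\tag{5}$$

Choose an absolute $\eta_0>0$ so that the left side is at least $c\eta/2$ for $\eta\le\eta_0$. Inequality (5) also holds in every larger dimension, by appending zero coordinates to the centers. If $\eta>\eta_0$, some larger dimension gives $\eta\in[\eta_0/2,\eta_0]$, which contradicts (5) for small $\varepsilon_0$. Hence $\eta\le\eta_0$, and so $\eta\le C\sqrt\varepsilon$. ∎

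*Proof of Theorem 3.10.* At least half of the classes have at most $2f$ centers. Hence some $n\ge K/(4f)\ge\sqrt K$ classes have the same number $r\le2f$ of centers. Their class scores $Y_j$, the maxima over their centers, satisfy the hypothesis of Lemma B.1. Put $L=\log n$. The assumption on $f$ lets us take $r/L$ below any prescribed absolute constant. The separation of the classes gives $K\le3^d$ by a volume argument, so $r\le d$.

Let $P_j$ be the orthogonal projection onto an $r$-dimensional subspace containing the centers of class $j$. Put $a_j=\|P_j\hat g\|$ and $\psi=-\cos$. Let $\mathcal E_j=\{\|P_jv\|^2\ge s\}$, with $s$ chosen to give probability $n^{-1/4}$. Then $s\ge cL$. Also $\mathbb E[e^{\|P_jv\|^2/4}\mid\mathcal E_j]\le2^{r/2}n^{1/4}$, so $\mathbb E[\|P_jv\|^4\mid\mathcal E_j]\le CL^2$.

Given $\mathcal E_j$, the vector $P_jv$ is rotation invariant in its subspace. Its coordinate $\xi$ along any unit vector of that subspace is symmetric, with

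$$\sigma^2:=\mathbb E\xi^2\ge cL/r\ge2,\qquad\mathbb E\xi^4\le CL^2/r^2.$$

As before,

$$\Psi_j=-e^{-(1-a_j^2)/2}\,\mathbb E_\xi\cos(a_j\xi)=e^{-1/2}\Big(-1+\frac{\sigma^2-1}2a_j^2\Big)+O(a_j^4L^2/r^2).$$

We have $\mathbb Ea_I^2=r/d$. Since $\|P_jg\|\ge Y_j$, Sudakov's inequality applied to one center from each class gives $d\,\mathbb Ea_J^2\ge(\mathbb EY_J)^2\ge cL$. Finally, $\mathbb E\max_j\|P_jg\|^4\le CL^2$ gives $\mathbb E\max_ja_j^4\le CL^2/d^2$.

With $\eta=L^2/(rd)$, Lemma B.1 yields $c\eta-C\eta^2\le C\sqrt\varepsilon$. Appending zero coordinates as above, we conclude that $\eta\le C\sqrt\varepsilon$. ∎

### B.3 The Comparison Theorem

*Proof of Theorem 3.4.* We may assume that $\kappa\log m$ is below a small absolute constant, since otherwise the claim is trivial. For $0\le s<1$, replace the correlations by $s\rho_{ij}$. The resulting matrix is nonsingular, and all estimates below are uniform in $s$.

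For $Q\subset[m]$ with $k=|Q|\in\{3,5\}$, let $\gamma_Q(s)$ be the probability that the coordinates in $Q$ are maximal, given that their differences vanish. Put

$$\rho_Q=\max_{a\ne b\in Q}|\rho_{ab}|,\qquad r_a=\operatorname{avg}_{j\ne a}|\rho_{aj}|,\qquad r_Q=\sum_{a\in Q}r_a.$$

Steps 1 and 2 prove

$$\gamma_Q(s)\le Cm^{-k}(\log m)^{(k-1)/2}e^{C(\rho_Q+r_Q)\log m}.\tag{6}$$

This is trivial for bounded $m$, so in these two steps $m$ is large.

**Step 1: the lower tail of a maximum.** Define $t$ and $u$ by $\Phi(-t)=1/(2m)$ and $\Phi(-u)=4/m$. Then $t^2\asymp\log m$, $0<t-u\le C/t$, and $e^{-t^2/2}\le e^{-u^2/2}\le Ct/m$.

Let $H\subset[m]$ have $|H|\ge m/2$. A union bound gives $\mathbb P\{M_H\le t\}\ge1/2$, while (F2) gives

$$\mathbb P\{M_H\le u\}\le e^{-2}+Cm^2e^{-u^2}\operatorname{avg}_{i\ne j}|\rho_{ij}|e^{u^2|\rho_{ij}|}\le e^{-2}+Ct^2\kappa\le\tfrac14.$$

The concave function in (F3) therefore has slope at least $ct$ to the left of $u$. Hence

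$$\mathbb P\{M_H\le t-x/t\}\le Ce^{-cx_+^2}\qquad(x\in\mathbb R).\tag{7}$$

**Step 2: conditioning on a tie.** For $j\notin Q$, write $X_j=X_j^\circ+\langle b_j,X_Q\rangle$, where $X^\circ$ is independent of $X_Q$. The covariance of $X_Q$ is close to the identity, so $\|b_j\|_1\le C\sum_{a\in Q}|\rho_{aj}|$. By Markov's inequality, $\|b_j\|_1\le Cr_Q$ on a set $H\subset[m]\setminus Q$ of size at least $m/2$.

Given $X_Q=\tau\mathbf 1$, the probability that these coordinates are maximal is at most

$$\mathbb P\{\max_HX_j^\circ\le\tau+Cr_Q|\tau|\}\le C\,\mathbb P\{M_H\le\tau+Cr_Q(|\tau|+1)\}.$$

Both probabilities here are unconditional. The inequality follows by intersecting the first event with the independent event $\|X_Q\|_\infty\le1$, whose probability is at least $c$.

Put $\eta=C(\rho_Q+r_Q)\le1/2$. Given the tie, the common value $\tau$ is centered normal with inverse variance $k+O(\rho_Q)$. Its density is therefore at most $Ce^{-(k-\eta)\tau^2/2}$. Substitute $\tau=t-x/t$ and use

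$$\tau^2\ge t^2-2x,\qquad\tau+\eta(|\tau|+1)\le t-\frac{x-\eta|x|-2\eta t^2}{t}.$$

By (7),

$$\gamma_Q(s)\le\frac Cte^{-(k-\eta)t^2/2}\int_{\mathbb R}e^{(k-\eta)x-c(x/2-2\eta t^2)_+^2}dx\le\frac Cte^{-kt^2/2}e^{C\eta t^2}.$$

This proves (6).

**Step 3: averaging.** Jensen's inequality gives $\operatorname{avg}_ae^{r_a/\kappa}\le2$. For a uniform $k$-set $Q$, consider

$$U=\kappa^{-1}\Big(\sum_{a<b\in Q}|\rho_{ab}|+\sum_{a\in Q}r_a\Big).$$

If $Q$ is listed in random order, this is a sum of at most $15$ terms, each with exponential moment at most $2$. By convexity, $\mathbb Ee^{U/15}\le2$. Since $\kappa\log m$ is small,

$$\rho_Q^2e^{C(\rho_Q+r_Q)\log m}\le\kappa^2U^2e^{U/30}\le C\kappa^2e^{U/15}.$$

Together with (6), this gives

$$\sum_{|Q|\in\{3,5\}}\rho_Q^2\gamma_Q(s)\le C(\kappa\log m)^2.\tag{8}$$

**Step 4: differentiating twice.** Let $p_i(s)$ be the probability that coordinate $i$ is maximal. The differences $X_j-X_i$ have correlations

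$$c_{jl}(s)=\frac{1+s(\rho_{jl}-\rho_{ij}-\rho_{il})}{2\sqrt{(1-s\rho_{ij})(1-s\rho_{il})}}.$$

By (F1),

$$p_i'(s)=\frac1{2\pi}\sum_{j<l,\ j,l\ne i}(\arcsin c_{jl})'(s)\,\gamma_{\{i,j,l\}}(s).$$

The first two derivatives of $\arcsin c_{jl}$ are $O(\rho_{\{i,j,l\}})$ and $O(\rho_{\{i,j,l\}}^2)$.

Each $\gamma_{\{i,j,l\}}$ is itself a centered Gaussian orthant probability. Its $(h,h')$ correlation is a fixed smooth function of the numbers $s\rho_{ab}$ with $a,b\in Q=\{i,j,l,h,h'\}$, and equals $1/4$ when they vanish. Its derivative in $s$ is thus $O(\rho_Q)$. A second application of (F1), which conditions on the tie of all five coordinates, gives

$$|p_i''(s)|\le C\sum_{Q\ni i,\ |Q|\in\{3,5\}}\rho_Q^2\gamma_Q(s).$$

By (8), $\sum_i|p_i''(s)|\le C(\kappa\log m)^2$.

At $s=0$ all the $\gamma_{\{i,j,l\}}$ are equal. They are at most $Cm^{-3}\log m$, by (6) with zero correlations. Moreover, $c_{jl}(0)=1/2$ and

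$$\sum_{j<l}c_{jl}'(0)=\sum_{j<l}\Big(\frac{\rho_{jl}}2-\frac{\rho_{ij}+\rho_{il}}4\Big)=\frac14\Big(\sum_aR_a-mR_i\Big).$$

Hence $\sum_i|p_i'(0)|\le Cm^{-2}\log m\sum_i|R_i|$. Apply Taylor's formula from $p_i(0)=1/m$ and let $s\uparrow1$. The probabilities converge because ties have probability zero at $s=1$. ∎

### B.4 The Upper Bound for Absolute Error

*Proof of the upper bound in Theorem 3.3.* Put $L=\log F$, let $d\ge CL^2$, and choose the centers independently and uniformly in $\{\pm d^{-1/2}\}^d$. Write $\rho_{ij}=\langle w_i,w_j\rangle$, and let $G_S$ be the Gram matrix of the centers in $S$. With probability at least $1-C/F$, both of the following hold.

(i) For every $S$ of size $m$, $\|G_S-I\|\le C(\sqrt{mL/d}+mL/d)$.

(ii) For all disjoint $A,B$ of equal size $q\le L$, $\sqrt d\sum_{A\times B}|\rho_{ij}|\le C_1q^{3/2}\sqrt L$.

Statement (i) follows from (F5) with $t^2=3mL$ and a union bound. In particular, $|\rho_{ij}|\le C\sqrt{L/d}\le\varepsilon_0$, and $\|G_B\|\le C$ whenever $|B|\le L$.

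For (ii), fix signs $\sigma_{ij}$ and condition on centers in $B$ satisfying $\|G_B\|\le C$. Then

$$\sum_{i\in A}\Big\langle\sqrt d\,w_i,\sum_{j\in B}\sigma_{ij}w_j\Big\rangle$$

is a Rademacher sum whose squared coefficients total at most $Cq^2$. For large $C_1$, Hoeffding's inequality bounds its probability of exceeding $C_1q^{3/2}\sqrt L$ by $e^{-5qL}$. There are at most $F^{2q}2^{q^2}\le e^{3qL}$ choices of sets and signs, which proves (ii).

Now fix $S$ of size $m\ge2$. Let $\alpha(u)$ be the fraction of its pairs with $\sqrt d\,|\rho_{ij}|>u$. We claim that

$$\alpha(u)\le C\exp\big(-cu^2\log m/L\big).\tag{9}$$

This is trivial for $u\le2C_1$, and $\alpha(u)=0$ for $u>C\sqrt L$. In the remaining range, put $q=\lfloor C_1^2L/u^2\rfloor+1$, so that $q\le\min(L,CL/u^2)$. By (ii), the graph formed by these pairs contains no $K_{q,q}$. Thus (F6) gives $\alpha(u)\le C(m^{-1/q}+q/m)$. If $m\ge q^2$, this is at most $Cm^{-1/(2q)}$. If $m<q^2$, the same bound holds because $m^{-1/(2q)}>1/2$. This proves (9).

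By (9), Theorem 3.4 applies on $S$ with $\kappa=C\sqrt{L/(d\log m)}$. Also $\sum_i|R_i|\le m\|G_S-I\|$. Using (i), we obtain

$$\operatorname{abs}(\mathbf W)\le C\big(\sqrt{L/d}+L^2/d\big),$$

which gives the stated dimension. ∎

### B.5 The Characterization of Relative Error

Let $P_k(\rho)$ be the probability that $k$ jointly Gaussian standard normal variables with common correlation $\rho$ are all nonpositive.

**Lemma B.3.** *Let $k\ge1$. If $|\delta|\log(k+1)\le c$, then*

$$(k+1)P_k(\tfrac12+\delta)=1+O(|\delta|\log(k+1)).$$

*Moreover, $P_k(0.26)\le Ck^{-5/2}$.*

*Proof.* We have $P_k(\rho)=\mathbb E\,\Phi(\alpha Z)^k$ with $\alpha^2=\rho/(1-\rho)$. Let $M$ be the maximum of $k+1$ independent standard normal variables. A change of variable gives

$$(k+1)P_k(\rho)=\alpha^{-1}\mathbb Ee^{\eta M^2},\qquad\eta=(1-\alpha^{-2})/2.$$

Since $\mathbb Ee^{M^2/4}\le\sqrt2(k+1)$, Jensen's inequality gives $|\log\mathbb Ee^{\eta M^2}|\le4|\eta|\log(\sqrt2(k+1))$ for $|\eta|\le1/4$. For $\rho=1/2+\delta$, both $\eta$ and $\alpha-1$ are $O(|\delta|)$. This proves the first claim.

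For $\rho=0.26$, take $a=\sqrt{1.8\log k}$. Then

$$P_k(\rho)\le\Phi(a)^k+e^{-a^2/(2\alpha^2)}\le e^{-k\Phi(-a)}+k^{-2.56}\le Ck^{-5/2}.\qquad∎$$

Below we use the fact that $X_j-X_i$ and $X_l-X_i$ have correlation

$$c_{jl}=\frac{D_{ij}+D_{il}-D_{jl}}{2\sqrt{D_{ij}D_{il}}}.\tag{10}$$

*Proof of Theorem 3.6(a).* Rescale so that the minimizing $\lambda$ is $1$. Fix $i\in S$ with $|S|=k+1$. The case $k\le1$ is trivial, so let $k\ge2$. By (10), every $c_{jl}$ equals $1/2+O(\varepsilon)$.

Call a pair $a,b$ *bad* if $|\Delta_{ab}|>4\varepsilon/\log(k+1)$. By (2), each index has fewer than $k^{1/4}$ bad partners. Hence, apart from at most $2k^{5/4}$ exceptional pairs $j,l\in S\setminus\{i\}$,

$$|c_{jl}-\tfrac12|\le\delta:=C\varepsilon/\log(k+1).$$

Interpolate linearly between $(c_{jl})$ and the matrix with common correlation $1/2+\delta$. Along the path, the correlations after conditioning on two coordinates are $1/4+O(\varepsilon)\le0.26$. Slepian's inequality and Lemma B.3 therefore bound every derivative in (F1) by $Ck^{-5/2}$.

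The nonexceptional correlations increase along the path, and each exceptional one changes by $O(\varepsilon)$. Therefore

$$p_i(S)\le P_k(\tfrac12+\delta)+C\varepsilon k^{-5/4}.$$

A singular endpoint is covered by continuity. In the same way, $p_i(S)\ge P_k(\frac12-\delta)-C\varepsilon k^{-5/4}$. Lemma B.3 now gives $(k+1)p_i(S)=1+O(\varepsilon)$. ∎

For the converse, we let two centers compete separately against the same set of rivals.

**Lemma B.4.** *Let $\operatorname{rel}(\mathbf W)\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, and rescale so that $D_{ab}=1+O(\varepsilon)$ for $a\ne b$. Suppose that $T\subset[F]\setminus\{i,i'\}$ has $k\ge1$ elements and that $D_{ij}-D_{i'j}\ge\delta>0$ for all $j\in T$. Then $\delta\le C\varepsilon/\log(k+1)$.*

*Proof.* The normalization handles bounded $k$, so let $k$ be large. Put $p=p_i(T\cup\{i\})$ and $p'=p_{i'}(T\cup\{i'\})$. The hypothesis gives $p/p'\le1+3\varepsilon$. Define

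$$u_j=\frac{w_j-w_{i'}}{\|w_j-w_{i'}\|},\qquad G(s)=\mathbb P\{\max_{j\in T}\langle u_j,g\rangle\le s\},\qquad\mathcal K=\{x:\max_{j\in T}\langle u_j,x\rangle\le0\}.$$

**Step 1: comparison.** The partial derivatives of (10) in $D_{ij}$ and $D_{il}$ are $1/4+O(\varepsilon)\ge1/8$. Hence $c_{jl}\ge\langle u_j,u_l\rangle+\delta/4$ for distinct $j,l\in T$. Whenever $h^2\le\delta/4$, Slepian's inequality applied to the variables $(\langle u_j,g\rangle-hZ)/\sqrt{1+h^2}$ gives

$$p\ge\mathbb E\,G(hZ).\tag{11}$$

**Step 2: translating the cone.** The vector $b=\frac2{k+1}\sum_{j\in T}u_j$ satisfies $\langle b,u_j\rangle=1+O(\varepsilon)$ and $\|b\|\le2$. Put $\ell=-\mathbb E[\langle b,g\rangle\mid g\in\mathcal K]$. For real $s$, Jensen's inequality gives

$$\mathbb P\{g\in\mathcal K+sb\}=p'\,\mathbb E\big[e^{-s\langle b,g\rangle-s^2\|b\|^2/2}\mid g\in\mathcal K\big]\ge p'e^{\ell s-2s^2}.\tag{12}$$

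The left side has derivative $p'\ell$ at $s=0$.

For $s>0$, the set $\mathcal K+2sb$ contains the $s$-neighborhood of $\mathcal K$. Write $p'=\Phi(-a)$. Isoperimetry gives $2p'\ell\ge\varphi(a)\ge ap'$. Since $p'\le2/k$, it follows that

$$\ell\ge c\sqrt{\log k}.$$

For either sign of $s$, the set $\mathcal K+(s-C\varepsilon|s|)b$ lies in $\{x:\max_T\langle u_j,x\rangle\le s\}$. By (12),

$$G(s)\ge p'\exp(\ell s-C\varepsilon\ell|s|-8s^2).$$

**Step 3: conclusion.** Suppose that $\delta\ge64\varepsilon/\ell^2$. In (11), take $h=y/\ell$ with $y=4\sqrt\varepsilon\le1$. Then

$$\frac p{p'}\ge\mathbb E\big[e^{yZ}(1-C\varepsilon y|Z|-8h^2Z^2)\big]\ge1+\frac{y^2}2-C\varepsilon y-\frac{Cy^2}{\ell^2}.$$

For large $k$, this is at least $1+4\varepsilon-C\varepsilon^{3/2}>1+3\varepsilon$, a contradiction. Hence $\delta<64\varepsilon/\ell^2$. ∎

*Proof of Theorem 3.6(b).* Rescale by Proposition 3.1. For this proof only, put $D_{ii}=1$, and let $D_i$ be the $i$-th row of $D$.

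Every entry of $D_i-D_{i'}$ is $O(\varepsilon)$. Among its $2k+1$ largest entries in absolute value, at least $k$ lie outside the positions $i,i'$ and have a common sign. By Lemma B.4, the $(2k+1)$-th largest is at most $C\varepsilon/\log(k+1)$. Thus (2) gives

$$\|D_i-D_{i'}\|_*\le C\varepsilon\quad\text{for all }i,i'.\tag{13}$$

Averaging over $i'$ gives $\|D_i-\bar D\|_*\le C\varepsilon$, where $\bar D$ is the average row.

Since $D$ is symmetric, $\bar D_j$ is the mean of row $j$. Taking $S=[F]$ in the norm in (13) shows that these means differ by at most $C\varepsilon/\log(F+1)$. Hence $\|\bar D-\bar D_1\mathbf 1\|_*\le C\varepsilon$, where $\bar D_1=1+O(\varepsilon)$. The choice $\lambda=1/\bar D_1$ gives $\beta(\mathbf W)\le C\varepsilon$. ∎

*Proof of Corollary 3.7.* Unit vectors with inner products in $[-\delta,\delta]$ have $\beta\le\delta\log(F+1)$. Theorem 3.6(a) gives the upper bound in (3).

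Conversely, let $\operatorname{rel}(\mathbf W)\le\varepsilon$. By Theorem 3.6(b) and (2), each $i$ has fewer than $\lceil\sqrt F\rceil$ partners $j$ with $|\Delta_{ij}|>C\varepsilon/\log F$. Greedy selection gives at least $\sqrt F/2$ centers containing no such pair. Lemma B.2 gives the lower bound in (3). The explicit bounds follow from (F7). ∎

## C Impact and Limitations

**Impact.** A single random frame of polylogarithmic dimension approximately preserves the hard-to-predict analysis of GCR for every allocation of centers. Since a frame is a factorization of a covariance matrix, the results also bound the rank a centered Gaussian vector needs for its maximizer to be nearly uniform on every subset of coordinates.

**Limitations.**

1. We use the isotropic Gaussian model of [4] and study GCR itself. We make no claim about trained networks or about the linear surrogate used for prediction in [4].
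2. The constants are not optimized, so the theorems do not prescribe a width for a particular dataset.
3. Theorem 3.3 leaves a gap of at most $O(\log(1/\varepsilon))$ when $\varepsilon<1/\log F$, and Corollary 3.7 leaves the gap described in Remark 3.8.
4. Theorem 3.10 uses comparisons among arbitrary groups of classes. We do not know whether its dependence on $f$ and $\varepsilon$ is optimal.
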